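\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dv}{\,\|\,}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Best Gaussian mixture approximations of elliptical\\ normal-scale mixtures are concentric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logistic, Student, and Laplace laws are scale mixtures of normal laws, and
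their finite approximations, such as those of Monahan and Stefanski, are usually
built from Gaussians with a common centre. We prove that the best approximation
has this form even when every mean and covariance matrix is free. For each
elliptical normal-scale mixture on \(\R^d\) and each \(K\), the Kullback--Leibler
divergence attains its minimum over \(K\)-component Gaussian mixtures whenever
it is finite for one of them. Every minimiser then has all its means at the centre
of the target and all its covariances proportional to the shape matrix of the
target. The same holds for the reverse Kullback--Leibler divergence, the
Hellinger distance, and every other power divergence. In the Hellinger case the
property characterises the elliptical normal-scale mixtures. The proof rests on
a pointwise theorem: between a univariate normal-scale mixture and the even part
of any positive sum of \(K\) Gaussians lies a positive sum of at most \(K\)
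centred Gaussians. Its version for distribution functions shows that shifts
cannot improve a positive probit mixture for the logistic function in any evenly
weighted \(L^p\) norm or Wasserstein distance. Without ellipticity, free means
can reduce the number of components from exponential to polynomial in the
dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Write \(\phi(x; m, \Sigma)\) for the normal density on \(\R^d\). An
\emph{elliptical normal-scale mixture} with centre \(m\) and positive definite
shape matrix \(S\) is a density
\begin{equation} \label{eq:target}
    f(x) = \int_{(0,\infty)} \phi(x; m, tS)\, d\nu(t),
\end{equation}
where \(\nu\) is any probability measure. The class contains the univariate
logistic law and the elliptical Student, Laplace, and stable
laws~\cite{andrews, stefanski}. Such a density is often replaced by a finite sum
\begin{equation} \label{eq:sum}
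    g(x) = \sum_{k=1}^{n} w_k\, \phi(x; m_k, \Sigma_k),
    \qquad 1 \le n \le K,\quad w_k > 0,
\end{equation}
with positive definite \(\Sigma_k\), whose convolutions and marginals have closed
forms. Let \(\cG_K\) be the set of these \emph{Gaussian sums}, and \(\cM_K\) the
subset of \emph{mixtures}, for which \(\sum_k w_k = 1\). We call \(g\)
\emph{concentric} if every \(m_k\) equals \(m\) and every \(\Sigma_k\) is a
multiple of \(S\).

Monahan and Stefanski~\cite{monahan} computed concentric approximations of the
logistic distribution function in order to evaluate the logistic-normal
integral. Li~\cite{li} recently certified the minimax ones for \(K \le 11\) and
proved them unique within the concentric family. The same restriction is made in
the Gaussian expansions of the Slater orbital \(e^{-|x|}\)~\cite{hehre} and of
galaxy profiles~\cite{hogg}. It discards most of the available freedom, since a
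concentric term has two parameters and a general term has \((d+1)(d+2)/2\). The
question behind all these tables is whether they give the best that \(K\)
Gaussians can do.

Symmetry does not answer it. The family \(\cM_K\) is not convex, and a symmetric
target such as the uniform density on a ball needs components with different
means. The question also has a statistical side. A Gaussian mixture fitted by
maximum likelihood estimates a minimiser of the Kullback--Leibler
divergence~\cite{white}, and its means are commonly read as cluster centres. One
would like to know whether a single heavy-tailed cluster can pull those means
apart.

Earlier work treats one component, or the uniform norm, or rates of convergence.
Letac and Massam~\cite{letac} study the best \(L^2\) approximation of a scale
mixture by one centred Gaussian. Margossian and Saul~\cite{margossian} show that
a single location-scale variational approximation recovers the centre and
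correlation matrix of an elliptical target, under a log-concavity assumption. On
the line, centred Gaussian sums are exponential sums in \(x^2\), and their uniform
theory is due to Braess and Kammler~\cite{braess, kammler}. The closest work with
free centres is that of Darrow~\cite{darrow}, who finds sharp exponents for
uniform approximation by signed Gaussian sums, including radial targets, using
zero counts and restrictions to lines. For statistical divergences, Ma, Wu, and
Yang~\cite[Section~5.3]{ma} give a lower bound for centred scale mixtures and
leave lower bounds for location-scale mixtures open.

This paper answers the question exactly, for every \(K\), every \(d\), and every
mixing law \(\nu\), with positive weights throughout. The results are as follows.
\begin{enumerate}
    \item We prove a sandwich theorem (Theorem~\ref{thm:sandwich}). Between a
        univariate normal-scale mixture and the even part of any member of
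        \(\cG_K\) lies a concentric member of \(\cG_K\). The statement holds for
        densities and, separately, for distribution functions.
    \item We deduce that concentric sums are optimal in \(\cG_K\), in every
        dimension, for every convex pointwise loss, including the \(L^p\) distances
        (Theorem~\ref{thm:loss}). Here the weights need not sum to one.
    \item Our main result concerns mixtures and the power divergences, which
        include both Kullback--Leibler divergences and the Hellinger and \(\chi^2\)
        distances. If the infimum over \(\cM_K\) is finite, then it is attained and
        every minimiser is concentric (Theorem~\ref{thm:main}).
    \item We show that the class of targets is the right one. Only the densities
        \eqref{eq:target} have concentric Hellinger minimisers for all \(K\)
        (Proposition~\ref{prop:converse}). For nonelliptical mixtures of centred
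        Gaussians, free means can save exponentially many components
        (Proposition~\ref{prop:separation}).
    \item We apply these results to the logistic-normal integral, to maximum
        likelihood over compact parameter sets, and to lower bounds against all
        location-scale mixtures (Section~\ref{sec:applications}).
\end{enumerate}

Two ideas in the proof are borrowed. Counting sign changes of a Gaussian sum
along the heat flow goes back to Silverman~\cite{silverman} and Hummel and
Gidas~\cite{hummel}, and was used for unequal variances by Carreira-Perpi\~n\'an
and Williams~\cite{carreira} and by Kalai, Moitra, and Valiant~\cite{kalai}. The
improvement step is the classical Kolmogorov argument, as in~\cite{braess, li}.
What we add is a one-sided count on the half-line, to which subtracted centred
terms contribute nothing, and its use against both walls of a tube at once.

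\section{The sandwich theorem}
\label{sec:sandwich}

This section works on \([0, \infty)\). We first bound the crossings between the
even part of a Gaussian sum and a scale mixture (Lemma~\ref{lem:crossing}), then
construct perturbations with prescribed signs (Lemma~\ref{lem:haar}), and finally
combine the two.

Let \(\cP_K\) be the set of functions
\begin{equation} \label{eq:folded}
    g(x) = \sum_{k=1}^{n} c_k\, e^{-\lambda_k x^2} \cosh(b_k x),
    \qquad 0 \le n \le K,\quad c_k > 0,\quad \lambda_k, b_k \in \R,
\end{equation}
and let \(\cE_K \subset \cP_K\) be the subset with all \(b_k = 0\). The even part
of a univariate member of \(\cG_K\) lies in \(\cP_K\). We admit \emph{rates}
\(\lambda_k\) of either sign so that the rate parameter has no boundary. To treat
densities and distribution functions together, let \(J\) denote either the
identity or the averaging operator
\[
    (Ah)(x) = \int_0^1 h(sx)\, ds, \qquad \text{so that} \quad
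    x\,(Ah)(x) = \int_0^x h(y)\, dy .
\]

\subsection{A one-sided crossing bound}

The heat kernel of the half-line with reflection at the origin is
\[
    N_t(x, y) = \phi(x; y, t) + \phi(x; -y, t)
    = \frac{2}{\sqrt{2\pi t}}\, e^{-(x^2 + y^2)/(2t)} \cosh(xy/t),
    \qquad x, y \ge 0 .
\]
For a finite signed measure \(\sigma\) on \([0, \infty)\) put
\(N_t\sigma(x) = \int N_t(x, y)\, d\sigma(y)\). Identifying a function with the
measure of which it is the density, we have \(N_s N_t = N_{s+t}\). Say that
\(\sigma\) has \emph{type \(k\)} if it is nonnegative on a union \(U\) of at most
\(k\) intervals and nonpositive off \(U\). Single points count as intervals.

\begin{lemma}[Variation diminution] \label{lem:vd}
    If \(\sigma\) has type \(k\) and \(u = N_t\sigma\) with \(t > 0\), then there
    are no points \(0 \le x_0 < \dots < x_{2k}\) with \((-1)^i u(x_i) > 0\) for all
    \(i\), and \(u\) has type \(k\).
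\end{lemma}

This is a form of the variation-diminishing property of totally positive
kernels~\cite{karlin}. A direct proof is in Appendix~\ref{app:vd}.

\begin{lemma}[Crossing bound] \label{lem:crossing}
    Let \(K \ge 0\), let \(g \in \cP_K\), and let
    \(p(x) = \int e^{-\lambda x^2} d\mu(\lambda)\), where \(\mu\) is a finite
    nonnegative measure with compact support in \(\R\). Then there are no points
    \(0 \le x_0 < \dots < x_{2K}\) with \((-1)^i J(g - p)(x_i) > 0\) for all \(i\).
\end{lemma}

\begin{proof}
    Suppose such points exist. If \(J = A\), we may take \(x_0 > 0\) by continuity.
    The mean value theorem, applied to \(\int_0^x (g - p)\) between consecutive
    points of \(0, x_0, \ldots, x_{2K}\), gives the same sign pattern for \(g - p\).
    So let \(J\) be the identity. Finitely many strict inequalities survive a fine
    discretisation of \(\mu\), so we may assume that \(\mu\) has finite support.
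    Multiplying \(g\) and \(p\) by \(e^{-Mx^2}\) with \(M\) large makes every rate
    positive.

    Each term of \(g\) is now a positive multiple of \(N_t(x, y)\), with
    \(t = 1/(2\lambda_k)\) and \(y = |b_k| t\). Each term of \(p\) is a positive
    multiple of some \(N_t(x, 0)\). Grouping equal values of \(t\) gives
    \[
        g - p = \sum_{l=1}^{r} N_{t_l} \sigma_l, \qquad t_1 > \dots > t_r > 0,
    \]
    where \(\sigma_l\) is a sum of \(k_l\) positive atoms minus a nonnegative
    multiple of \(\delta_0\), and \(\sum_l k_l \le K\). Put \(t_{r+1} = 0\),
    \(u_0 = 0\), and \(u_l = N_{t_l - t_{l+1}}(u_{l-1} + \sigma_l)\). Then
    \(u_r = g - p\).

    Suppose \(u_{l-1}\) has type \(k\), with set \(U\). Add to \(U\) the points where
    \(\sigma_l\) has positive mass, and remove \(0\) if \(\sigma_l\) has negative mass
    there. Removing the endpoint \(0\) cannot split an interval, so
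    \(u_{l-1} + \sigma_l\) has type \(k + k_l\). By Lemma~\ref{lem:vd}, so does
    \(u_l\). By induction \(u_{r-1} + \sigma_r\) has type \(K\), and
    Lemma~\ref{lem:vd} excludes the assumed pattern for \(u_r\).
\end{proof}

On the whole line a negative atom at the origin can split an interval in two.
Folding the line removes this possibility, which is why the bound does not depend
on \(p\).

\subsection{Perturbation, compactness, and the sandwich}

\begin{lemma}[Directions with prescribed signs] \label{lem:haar}
    Let \(\lambda_1, \ldots, \lambda_n\) be distinct reals, \(n \ge 0\), and let \(V\)
    be the span of the functions \(e^{-\lambda_j x^2}\) and
    \(x^2 e^{-\lambda_j x^2}\). Let \(0 < \xi_1 < \dots < \xi_r\), with \(r \ge 0\).
    \begin{enumerate}
        \item[(a)] If \(r \le 2n - 1\), there is \(q \in V\) such that \(Jq\) changes
            sign at each \(\xi_i\) and has no other zero in \([0, \infty)\).
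        \item[(b)] If \(r = 2n\) and \(\lambda_0 < \min(0, \lambda_1, \ldots,
            \lambda_n)\), there is \(q \in e^{-\lambda_0 x^2} + V\) with the same
            property and with \(Jq(x) > 0\) for large \(x\).
    \end{enumerate}
\end{lemma}

\begin{proof}
    We use the classical fact that a nonzero sum \(\sum_j P_j(u) e^{-\lambda_j u}\),
    with distinct real rates and polynomials \(P_j\), has at most
    \(\sum_j (\deg P_j + 1) - 1\) real zeros counted with
    multiplicity~\cite{braess}. Let \(W\) be the span of the first \(r + 1\) functions
    in the list
    \[
        e^{-\lambda_1 x^2},\ x^2 e^{-\lambda_1 x^2},\ \ldots,\
        e^{-\lambda_n x^2},\ x^2 e^{-\lambda_n x^2},\ e^{-\lambda_0 x^2}.
    \]
    Count positive zeros with multiplicity and a zero at the origin once. Then a
    nonzero \(q \in W\) has at most \(r\) zeros in \([0, \infty)\). The function
    \(Aq\) has no more zeros than \(q\), by Rolle's theorem for \(\int_0^x q\) and
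    the identity \(Aq(0) = q(0)\). Since \(\dim W = r + 1\), some nonzero \(q \in W\)
    satisfies \(Jq(\xi_i) = 0\) for all \(i\). These zeros are then simple and there
    are no others, which proves (a).

    In case (b) the coefficient of \(e^{-\lambda_0 x^2}\) in \(q\) is nonzero, since a
    nonzero member of \(V\) has at most \(2n - 1\) zeros. Scale that coefficient to
    one. Then \(q(x) \to +\infty\) as \(x \to \infty\), and so \(Jq\) is eventually
    positive.
\end{proof}

\begin{lemma}[Compactness] \label{lem:compact}
    Let \(0 < b \le \infty\) and let \(w\) be a finite function on \((0, b)\). If
    \(J = A\), assume that \(x\,w(x) \to 0\) as \(x \downarrow 0\). If
    \(h_i \in \cE_K\) and \(\limsup_i Jh_i \le w\) on \((0, b)\), then a subsequence
    of \(Jh_i\) converges pointwise on \((0, b)\) to \(Jh\) for some \(h \in \cE_K\).
\end{lemma}

The proof is in Appendix~\ref{app:compact}.

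\begin{theorem}[Sandwich theorem] \label{thm:sandwich}
    Let \(f(x) = \int e^{-\lambda x^2} d\mu(\lambda)\) be finite for \(x > 0\), where
    \(\mu\) is a nonzero positive measure on \((0, \infty)\). If \(J = A\), assume
    that \(f\) is integrable near \(0\). Let \(g \in \cP_K\) be nonzero with positive
    rates. Then there is a nonzero \(h \in \cE_K\) with positive rates such that
    \begin{equation} \label{eq:sandwich}
        \min(Jf, Jg) \le Jh \le \max(Jf, Jg) \qquad \text{on } (0, \infty).
    \end{equation}
\end{theorem}

\begin{proof}
    \emph{A bounded interval.} First let \(\mu\) have compact support in
    \((0, \infty)\), possibly empty, and fix \(0 < b < \infty\). Write
    \(\ell = \min(Jf, Jg)\) and \(u = \max(Jf, Jg)\), and measure the failure of
    \eqref{eq:sandwich} by
    \[
        \delta(h) = \max_{[0, b]}\, \max(\ell - Jh,\ Jh - u,\ 0).
    \]
    By Lemma~\ref{lem:compact} with constant \(w\), and by continuity at the two
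    endpoints, some \(h \in \cE_K\) minimises \(\delta\). Write
    \(h = \sum_{j=1}^n c_j e^{-\lambda_j x^2}\) with \(c_j > 0\), distinct rates, and
    \(0 \le n \le K\). Suppose that \(\delta = \delta(h) > 0\).

    Call \(x \in [0, b]\) \emph{low} if \(Jh(x) = \ell(x) - \delta\), and \emph{high}
    if \(Jh(x) = u(x) + \delta\). The low and high points form disjoint compact sets,
    not both empty. Hence there are knots \(0 < \xi_1 < \dots < \xi_r < b\), outside
    both sets, that divide these points into \(r + 1\) nonempty runs, alternately low
    and high.

    The function \(J(h - f)\) is positive at high points and negative at low points.
    Since \(h \in \cP_n\), Lemma~\ref{lem:crossing} allows at most \(n\) high runs.
    The function \(J(g - h)\) is positive at low points and negative at high points,
    so the same lemma with \(p = h\) allows at most \(K\) low runs. The runs
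    alternate, and therefore only two cases remain:
    \begin{enumerate}
        \item[(a)] \(r \le 2n - 1\);
        \item[(b)] \(r = 2n\), the first and last runs are low, and \(n + 1 \le K\).
    \end{enumerate}
    In each case Lemma~\ref{lem:haar}, with a change of sign in case (a) if
    necessary, gives
    \[
        q(x) = a_0 e^{-\lambda_0 x^2} + \sum_{j=1}^n (a_j + a_j' x^2)\, e^{-\lambda_j x^2}
    \]
    with \(Jq > 0\) at all low points and \(Jq < 0\) at all high points. Here
    \(a_0 = 0\) in case (a) and \(a_0 = 1\) in case (b). For small
    \(\varepsilon > 0\) the function
    \[
        h_\varepsilon(x) = \varepsilon a_0 e^{-\lambda_0 x^2}
        + \sum_{j=1}^n (c_j + \varepsilon a_j)\,
          e^{-(\lambda_j - \varepsilon a_j'/c_j) x^2}
    \]
    lies in \(\cE_K\), since case (b) leaves room for one more term. Moreover
    \(Jh_\varepsilon = Jh + \varepsilon Jq + O(\varepsilon^2)\) uniformly on
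    \([0, b]\). On some open neighbourhood of the low points \(Jq\) is bounded below
    by a positive constant, and outside it \(\ell - Jh\) is bounded above by a
    constant smaller than \(\delta\). So \(\max(\ell - Jh_\varepsilon) < \delta\) for
    small \(\varepsilon\). In the same way \(\max(Jh_\varepsilon - u) < \delta\). This
    contradicts minimality, and so \(\delta(h) = 0\).

    \emph{The half-line.} For general \(\mu\), define \(f_i\) by restricting \(\mu\) to
    \([1/i, i]\), where it is finite. Then \(Jf_i\) increases to \(Jf\). The first part
    gives \(h_i \in \cE_K\) with \(Jh_i\) between \(Jf_i\) and \(Jg\) on \([0, i]\).
    Lemma~\ref{lem:compact}, with \(b = \infty\) and \(w = Jf + Jg\), gives a limit
    \(h \in \cE_K\) satisfying \eqref{eq:sandwich}. The lower bound there is positive,
    so \(h \ne 0\). The upper bound tends to zero at infinity, so every rate of \(h\)
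    is positive.
\end{proof}

\begin{remark}[The case \(K = 1\)]
    As functions of \(x^2\), \(\log f\) is convex, \(\log g\) is concave for nonzero
    \(g \in \cP_1\), and \(\log h\) is affine. For densities and \(K = 1\), the theorem
    therefore places a line between a convex and a concave function.
    Lemma~\ref{lem:crossing} is the substitute for concavity when \(K > 1\).
\end{remark}

\section{Optimal mixtures in every dimension}
\label{sec:optimal}

Sign counts for Gaussian sums do not carry over directly to higher dimensions,
where a mixture can have more modes than components~\cite{amendola}. The sandwich
theorem avoids the difficulty. It is pointwise, so it is unaffected by the
Jacobian of polar coordinates, and an elliptical target looks the same along every
line through its centre.

\subsection{Reduction to lines}

A \emph{convex pointwise loss} is a functional
\(L(g) = \int_{\R^d} \rho(f(x), g(x))\, dx\), where
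\(\rho \colon (0, \infty)^2 \to [0, \infty)\) is continuous, convex in its second
argument, and zero on the diagonal. These conditions make \(\rho(a, b)\)
nondecreasing as \(b\) moves away from \(a\). An example is
\(\rho(a, b) = |a - b|^p\) with \(1 \le p < \infty\).

\begin{theorem}[Concentric sums are optimal] \label{thm:loss}
    Let \(f\) be as in \eqref{eq:target} and let \(L\) be a convex pointwise loss. For
    every \(g \in \cG_K\) there is a concentric \(h \in \cG_K\) with
    \(L(h) \le L(g)\).
\end{theorem}

\begin{proof}
    An affine change of variables multiplies all densities by one constant and maps
    convex pointwise losses to convex pointwise losses. So let \(m = 0\) and \(S = I\).
    Then \(f(x) = f_0(|x|)\), where
    \(f_0(r) = \int e^{-\lambda r^2} d\mu(\lambda)\) for a positive measure \(\mu\) on
    \((0, \infty)\). This is finite for \(r > 0\), because
    \(t^{-d/2} e^{-r^2/(2t)}\) is bounded in \(t\). Write
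    \begin{equation} \label{eq:natural}
        g(x) = \sum_k c_k \exp(-x^{\top} B_k x + b_k^{\top} x),
        \qquad c_k > 0,\quad B_k = \tfrac12 \Sigma_k^{-1},\quad b_k = \Sigma_k^{-1} m_k .
    \end{equation}
    For a unit vector \(\theta\), the even part of \(g\) along the line
    \(\R\theta\) is
    \[
        g_\theta(r) = \tfrac12 \{ g(r\theta) + g(-r\theta) \}
        = \sum_k c_k\, e^{-(\theta^{\top} B_k \theta) r^2} \cosh(b_k^{\top}\theta\, r),
    \]
    which lies in \(\cP_K\). Theorem~\ref{thm:sandwich} gives \(h_\theta \in \cE_K\)
    between \(f_0\) and \(g_\theta\), and \(H_\theta(x) = h_\theta(|x|)\) is a
    concentric member of \(\cG_K\).

    Let \(\omega_d\) be the area of the unit sphere, with \(\omega_1 = 2\), and put
    \[
        L_\theta = \frac{\omega_d}{2} \int_0^\infty
        \bigl\{ \rho(f_0(r), g(r\theta)) + \rho(f_0(r), g(-r\theta)) \bigr\}\, r^{d-1} dr .
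    \]
    Convexity and then monotonicity of \(\rho\) give
    \begin{equation} \label{eq:chain}
        L_\theta \ \ge\ \omega_d \int_0^\infty \rho(f_0, g_\theta)\, r^{d-1} dr
        \ \ge\ \omega_d \int_0^\infty \rho(f_0, h_\theta)\, r^{d-1} dr
        \ =\ L(H_\theta).
    \end{equation}
    The average of \(L_\theta\) over the sphere is \(L(g)\). Choose \(\theta\) with
    \(L_\theta \le L(g)\) and take \(h = H_\theta\).
\end{proof}

\begin{remark}[Mirror pairs]
    The proof uses only that \(g_\theta \in \cP_K\). It therefore also covers sums of
    \(2K\) Gaussians arranged in \(K\) pairs \(\phi(\,\cdot\,; m \pm a_k, \Sigma_k)\).
    Such a sum does no better than \(K\) concentric terms.
\end{remark}

\subsection{Power divergences and rigidity}

For \(\alpha \in \R\) the \emph{power divergence} is the convex pointwise loss
\(D_\alpha(f \dv g) = \int \rho_\alpha(f, g)\), where
\[
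    \rho_\alpha(a, b) = \frac{\alpha a + (1 - \alpha) b - a^\alpha b^{1 - \alpha}}
    {\alpha (1 - \alpha)} \quad (\alpha \ne 0, 1), \qquad
    \rho_1(a, b) = \rho_0(b, a) = a \log \frac{a}{b} - a + b .
\]
On probability densities, \(D_1\) is the Kullback--Leibler divergence minimised by
maximum likelihood and \(D_0\) is the reverse divergence of variational inference.
Up to constant factors, \(D_{1/2}\) is the squared Hellinger distance and \(D_2\)
is the \(\chi^2\) divergence. Each R\'enyi divergence of finite positive order is an
increasing function of some \(D_\alpha\). Since
\(\partial_b^2 \rho_\alpha = a^\alpha b^{-\alpha - 1}\), the function
\(\rho_\alpha\) is strictly convex in \(b\). We extend it to \(b = 0\) by its limit.

The next lemma, proved in Appendix~\ref{app:mass}, lets us pass between sums and
mixtures.

\begin{lemma}[Optimal total mass] \label{lem:mass}
    For each \(\alpha\) there are continuous functions \(\kappa_\alpha > 0\) and
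    \(\Psi_\alpha\) on \(\{D \ge 0 : \alpha(1 - \alpha) D < 1\}\), with
    \(\Psi_\alpha\) strictly increasing, such that the following holds for positive
    probability densities \(f\) and \(g\). If \(D = D_\alpha(f \dv g)\) is finite, then
    \(c \mapsto D_\alpha(f \dv cg)\) has the unique minimiser \(\kappa_\alpha(D)\) on
    \([0, \infty)\), with minimum \(\Psi_\alpha(D)\). If \(D\) is infinite, so is
    \(D_\alpha(f \dv cg)\) for every \(c > 0\).
\end{lemma}

Different lines could in principle carry different optimal profiles. The following
lemma is what excludes this.

\begin{lemma}[Angular rigidity] \label{lem:angular}
    Let \(B_1, \ldots, B_n\) be positive definite \(d \times d\) matrices and let
    \(c_k > 0\). If \(\sum_k c_k (\theta^{\top} B_k \theta)^{-d/2}\) is constant on the
    unit sphere, then every \(B_k\) is a multiple of the identity.
\end{lemma}

\begin{proof}
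    Let \(d \ge 2\) and parametrise a great circle by
    \(\theta = e_1 \cos s + e_2 \sin s\). Each \(\theta^{\top} B_k \theta\) is a positive
    trigonometric polynomial of degree at most one in \(2s\), so it equals
    \(p_k |1 - z_k e^{2is}|^2\) for some \(p_k > 0\) and \(|z_k| < 1\). Suppose that
    \(R = \max_k |z_k| > 0\), say \(|z_1| = R\). With principal branches, the function
    \[
        \sum_k c_k\, p_k^{-d/2}\, (1 - z_k \zeta)^{-d/2}\, (1 - \bar z_k / \zeta)^{-d/2}
    \]
    is analytic for \(R < |\zeta| < 1/R\) and constant on \(|\zeta| = 1\), so it is
    constant. Let \(\zeta = \tau / z_1\) with \(\tau \uparrow 1\). The terms with
    \(z_k = z_1\) are positive and tend to infinity, while the others stay bounded.
    This contradiction shows that every \(z_k\) is zero. So each quadratic form is
    constant on every great circle.
\end{proof}

\begin{theorem}[Best mixtures are concentric] \label{thm:main}
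    Let \(f\) be as in \eqref{eq:target}, let \(K \ge 1\), and let \(\alpha \in \R\).
    Suppose that \(D_\alpha(f \dv g) < \infty\) for some \(g \in \cM_K\), which is
    automatic when \(0 < \alpha < 1\). Then \(D_\alpha(f \dv \cdot\,)\) attains its
    minimum on \(\cM_K\). In every minimiser each component has mean \(m\) and
    covariance a multiple of \(S\).
\end{theorem}

\begin{proof}
    The divergence is invariant under affine changes of variables, so let \(m = 0\) and
    \(S = I\). Let \(D\) be the infimum over \(\cM_K\). By Lemma~\ref{lem:mass},
    \begin{equation} \label{eq:floor}
        D_\alpha(f \dv h) \ge \Psi_\alpha(D) \quad \text{for all } h \in \cG_K .
    \end{equation}
    Equality holds exactly when \(h\) is \(\kappa_\alpha(D)\) times a minimiser in
    \(\cM_K\).

    \emph{Attainment.} By Lemma~\ref{lem:mass} and Theorem~\ref{thm:loss} there are
    concentric \(h_i \in \cG_K\) with \(D_\alpha(f \dv h_i) \to \Psi_\alpha(D)\).
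    Their normalisations have divergences \(D_i \to D\). Rescale \(h_i\) to have mass
    \(\kappa_\alpha(D_i)\), which does not increase its divergence and keeps its weights
    bounded. Along a subsequence the weights converge, and the variances of the
    components converge in \([0, \infty]\). A component whose variance tends to \(0\) or
    \(\infty\) tends to zero at every \(x \ne 0\). So \(h_i \to h\) off the origin, where
    \(h \in \cG_K\) or \(h = 0\). Fatou's lemma gives
    \(D_\alpha(f \dv h) \le \Psi_\alpha(D)\). Lemma~\ref{lem:mass} gives
    \(\Psi_\alpha(D) \le \Psi_\alpha(D_i) < D_\alpha(f \dv 0)\), so \(h \ne 0\). Thus
    equality holds in \eqref{eq:floor}, and the normalisation of \(h\) is a minimiser.

    \emph{The means.} Multiply an arbitrary minimiser by \(\kappa_\alpha(D)\), call the
    result \(g\), and write it as in \eqref{eq:natural}. Apply \eqref{eq:chain} with
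    \(L = D_\alpha(f \dv \cdot\,)\). By \eqref{eq:floor} we have
    \(L_\theta \ge L(H_\theta) \ge \Psi_\alpha(D)\) for every \(\theta\), while the
    average of \(L_\theta\) is \(L(g) = \Psi_\alpha(D)\). For almost every \(\theta\),
    therefore, every member of \eqref{eq:chain} equals \(\Psi_\alpha(D)\).

    Fix such a \(\theta\). Since \(\rho_\alpha(a, b)\) increases strictly as \(b\) moves
    away from \(a\), we get \(h_\theta = g_\theta\). The functions
    \(e^{-\lambda r^2 + br}\) with distinct pairs \((\lambda, b)\) are linearly
    independent, and the positive coefficients \(c_k\) cannot cancel. Hence
    \(b_k^{\top}\theta = 0\) for every \(k\). This holds for almost every \(\theta\), so
    \(b_k = 0\) and \(m_k = 0\).

    \emph{The covariances.} For the same \(\theta\), equality in \eqref{eq:floor} forces
    \(H_\theta\) to have mass \(\kappa_\alpha(D)\). Since \(h_\theta = g_\theta\), this
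    reads
    \[
        \pi^{d/2} \sum_k c_k\, (\theta^{\top} B_k \theta)^{-d/2} = \kappa_\alpha(D).
    \]
    By continuity the identity holds on the whole sphere, and Lemma~\ref{lem:angular}
    completes the proof.
\end{proof}

The optimisation over \(K(d+1)(d+2)/2 - 1\) parameters thus reduces exactly to one
over \(2K - 1\) parameters, with a one-dimensional integral as its objective.

\section{Structure beyond the elliptical class}
\label{sec:beyond}

This section shows that the hypothesis on the target is necessary. It also shows
that even the conclusion about the means fails if the target is only assumed to be
a mixture of centred Gaussians.

\subsection{The converse}

\begin{proposition}[Characterisation] \label{prop:converse}
    A probability density \(f\) on \(\R^d\) has the form \eqref{eq:target} if and only
    if, for infinitely many \(K\), some minimiser of \(D_{1/2}(f \dv \cdot\,)\) on
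    \(\cM_K\) has equal means and mutually proportional covariances.
\end{proposition}

\begin{proof}
    One direction is Theorem~\ref{thm:main}. For the other, finite Gaussian mixtures
    are dense in \(L^1\) among probability densities, so the given minimisers converge
    to \(f\) in total variation. They are the laws of vectors
    \(X_i = m_i + R_i S_i^{1/2} Z\), where \(\tr S_i = 1\), \(Z\) is standard normal, and
    \(R_i > 0\) is independent of \(Z\). The \(X_i\) are tight and the coordinates of
    \(m_i\) are medians, so the \(m_i\) are bounded. Each \(S_i\) has an eigenvalue of at
    least \(1/d\), so the \(R_i\) are tight. Passing to a subsequence shows that \(f\) is
    the law of \(m + R S^{1/2} Z\) with \(R \ge 0\) independent of \(Z\). This law has a
    density, so \(S\) is nonsingular and \(R > 0\) almost surely.
\end{proof}

\subsection{An exponential gain from free means}

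\begin{proposition}[Nonelliptical targets] \label{prop:separation}
    There are densities \(f_d\) on \(\R^{d+1}\), each a mixture of nondegenerate
    Gaussians with mean zero, with the following properties as \(d \to \infty\).
    \begin{enumerate}
        \item[(a)] The total variation distance from \(f_d\) to \(\cM_{d^2}\) tends to
            \(0\).
        \item[(b)] If \(\log K = o(d)\), the total variation distance from \(f_d\) to the
            members of \(\cM_K\) with all means zero tends to \(1\).
    \end{enumerate}
\end{proposition}

\begin{proof}
    Let \(Z, V \sim N(0, 1)\) and \(W \sim N(0, I_d)\) be independent, and let \(P_d\) be
    the law of \((Z, ZW)\). Given \(W\) this vector is a centred Gaussian. The law \(P_d\)
    has a density, so convolution with a sufficiently narrow centred spherical Gaussian
    moves it by at most \(1/d\) in total variation. We take that convolution as \(f_d\),
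    and it suffices to prove both claims for \(P_d\).

    (a) Let \(Z'\) be the point of \(\{j/d : j \in \mathbb{Z},\ 0 < |j| \le d^2/2\}\)
    nearest to \(Z\), and put \(\tilde Z = Z' + d^{-3/4} V\). The law of
    \((\tilde Z, Z'W)\) lies in \(\cM_{d^2}\). The Kullback--Leibler divergence between
    \(N(0, r^2 I_d)\) and \(N(0, I_d)\) is \(O(d(r - 1)^2)\) near \(r = 1\), and
    \(\sqrt d\, (\tilde Z / Z' - 1) \to 0\) in probability. Conditioning on \((Z', V)\)
    and using Pinsker's inequality, we may replace \((\tilde Z, Z'W)\) by
    \((\tilde Z, \tilde Z W)\) at a cost of \(o(1)\). Next,
    \(d^{3/4}(Z' - Z) \to 0\) in probability, so conditioning on \(Z\) shows that the law
    of \(\tilde Z\) is within \(o(1)\) of \(N(0, 1 + d^{-3/2})\), and hence of
    \(N(0, 1)\). The law of \((\tilde Z, \tilde Z W)\) is therefore within \(o(1)\) of
    \(P_d\).

    (b) Write points as \((z, y) \in \R \times \R^d\), fix \(0 < \delta < 1/2\), and let
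    \[
        C = \{ (1 - \delta)\, d z^2 \le |y|^2 \le (1 + \delta)\, d z^2 \}.
    \]
    Then \(P_d(C) \to 1\). For a centred Gaussian law \(\gamma\), let the covariance of
    \(y\) have trace \(T\) and largest eigenvalue \(\beta\), with unit eigenvector \(e\).
    Put \(C_\gamma = C \cap \{ (e^{\top} y)^2 \le \delta^5 |y|^2 \}\). We claim that
    \(\gamma(C_\gamma) = O(\sqrt\delta)\), with an absolute constant.

    If \(\beta \le \delta^3 T\), the variance of \(|y|^2\) is at most \(2\delta^3 T^2\), so
    \(\bigl||y|^2 - T\bigr| \le \delta T\) except with probability \(2\delta\). On \(C\)
    this confines \(|z|\) to a fixed interval whose endpoints have ratio
    \((1 + \delta)/(1 - \delta)\). For a centred normal \(z\) that event has probability
    \(O(\delta)\). If instead \(\beta > \delta^3 T\), we use that \(|y|^2 \le T/\delta\)
    except with probability \(\delta\). On \(C_\gamma\) this gives
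    \((e^{\top} y)^2 < \delta\beta\), an event of probability at most \(\sqrt\delta\).
    The claim follows.

    A mixture of centred Gaussians \(\gamma_1, \ldots, \gamma_K\) thus gives mass
    \(O(\sqrt\delta)\) to \(\bigcap_k C_{\gamma_k}\). Under \(P_d\) the direction of \(y\)
    is uniform, so the standard bound on spherical caps gives the same set mass at least
    \(P_d(C) - 2K e^{-\delta^5 d/2}\), which tends to \(1\). Finally let
    \(\delta \downarrow 0\).
\end{proof}

\section{Applications to the logistic-normal integral and to mixture fitting}
\label{sec:applications}

We now return to the approximation of Monahan and Stefanski, and then draw two
consequences for unrestricted Gaussian mixtures.

\subsection{Distribution functions and the logistic-normal integral}

Let \(\Phi\) be the standard normal distribution function.

\begin{corollary}[Shifts do not help] \label{cor:cdf}
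    Let \(F\) be the distribution function of a univariate normal-scale mixture centred
    at \(0\). Let \(G(x) = \sum_{k=1}^K w_k \Phi(s_k x + b_k)\) with \(w_k \ge 0\),
    \(\sum_k w_k = 1\), and \(s_k > 0\). Then there is a function \(H\) of the same form,
    with all shifts zero, such that
    \begin{equation} \label{eq:cdf}
        |H - F|(x) \le \tfrac12 |G - F|(x) + \tfrac12 |G - F|(-x)
        \qquad \text{for all } x .
    \end{equation}
    This one \(H\) is at least as close to \(F\) as \(G\) is in every \(L^p\) norm with an
    even weight, \(1 \le p \le \infty\), and in every Wasserstein distance \(W_p\),
    \(p \ge 1\).
\end{corollary}

\begin{proof}
    Apply Theorem~\ref{thm:sandwich} with \(J = A\) to \(F'\) and the even part of \(G'\),
    and put \(H(x) = \frac12 + \int_0^x h\). For \(x > 0\), and by symmetry for all \(x\),
    the value \(H(x)\) lies between \(F(x)\) and \(\frac12 \{ G(x) + 1 - G(-x) \}\). Both
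    tend to \(1\) at infinity, so the weights of \(H\) sum to one. Since
    \(F(x) = 1 - F(-x)\), we obtain \eqref{eq:cdf}, and the triangle inequality gives the
    claim for norms.

    Let \(X\), \(Y\), and \(Y^*\) have distribution functions \(F\), \(G\), and \(H\). The
    distribution function of \(|Y^*|\) lies between those of \(|X|\) and \(|Y|\), and so
    the same is true of the quantile functions. Hence
    \[
        W_p(X, Y^*) \le W_p(|X|, |Y^*|) \le W_p(|X|, |Y|) \le W_p(X, Y).
    \]
    The first step attaches a common random sign to an optimal coupling, and the last
    uses that the absolute value is \(1\)-Lipschitz.
\end{proof}

Take for \(F\) the logistic function \(\Lambda(x) = 1/(1 + e^{-x})\). A shifted
mixture \(G\) approximates the logistic-normal integral by
\[
    \int \Lambda(x)\, \phi(x; \eta, v)\, dx \approx
    \sum_{k=1}^K w_k\, \Phi\!\left( \frac{s_k \eta + b_k}{\sqrt{1 + s_k^2 v}} \right),
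\]
and the supremum of the error over all \(\eta \in \R\) and \(v > 0\) is
\(\sup |\Lambda - G|\). The minimax constants certified in~\cite{li}, such as
\(1.258 \times 10^{-11}\) at \(K = 11\), therefore remain optimal when the \(K\) shifts
are freed. For the uniform norm alone this also follows from equioscillation and
the known bound of \(2n - 2\) zeros for a sum of \(n\) Gaussians~\cite{kalai}, and we
do not claim that case as new. Corollary~\ref{cor:cdf} shows that the conclusion
does not depend on the minimax criterion.

\subsection{Maximum likelihood does not split a heavy-tailed cluster}

The likelihood of a Gaussian mixture is unbounded, so we maximise it over a compact
set of parameters.

\begin{corollary}[Limits of fitted components] \label{cor:mle}
    Let \(f\) be as in \eqref{eq:target}. Suppose that \(f\) is not a mixture of fewer
    than \(K\) Gaussians and that \(D_1(f \dv g) < \infty\) for some \(g \in \cM_K\). Let
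    \(\Theta\) be a compact set of parameters \((w_k, m_k, \Sigma_k)_{k \le K}\), with
    \(w\) in the closed simplex and \(\Sigma_k\) positive definite, that contains a
    minimiser of \(D_1(f \dv \cdot\,)\) on \(\cM_K\). Then any maximisers over \(\Theta\) of
    the likelihood of \(n\) independent draws from \(f\) satisfy, almost surely as
    \(n \to \infty\),
    \[
        \hat m_k \to m \quad \text{and} \quad
        \hat\Sigma_k / \tr \hat\Sigma_k \to S / \tr S \qquad \text{for every } k \le K .
    \]
\end{corollary}

\begin{proof}
    For small \(\varepsilon > 0\) the entropy inequality gives
    \(\varepsilon \int |x|^2 f \le D_1(f \dv g) + \log \int e^{\varepsilon |x|^2} g < \infty\).
    On \(\Theta\) the log-densities are continuous in the parameters and bounded in
    modulus by a constant times \(1 + |x|^2\). By the uniform law of large numbers,
    almost surely every limit point of the estimates minimises \(D_1\) over \(\Theta\),
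    and hence over \(\cM_K\). Theorem~\ref{thm:main} applies to each of its components
    that has positive weight.

    It remains to exclude zero weights. If a minimiser \(g\) had fewer than \(K\)
    components, then \((1 - \varepsilon) g + \varepsilon \phi(\,\cdot\,; m, tS)\) would lie
    in \(\cM_K\). Differentiating at \(\varepsilon = 0\), by monotone convergence, gives
    \(\int \phi(x; m, tS) f(x)/g(x)\, dx \le 1\) for every \(t\). Integrating against
    \(\nu\) gives \(\int f^2/g \le 1\), that is, \(\int (f - g)^2 / g \le 0\). So \(f = g\),
    contrary to the hypothesis.
\end{proof}

The hypotheses on \(f\) hold, for example, for the logistic law and for Student laws
with more than two degrees of freedom in any dimension.

\subsection{Lower bounds against all location-scale mixtures}

Theorem~\ref{thm:loss} turns a lower bound for concentric sums into the same bound for
all Gaussian sums. As an illustration, the order \(\log(1/\varepsilon)\) obtained
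in~\cite{ma} for centred scale mixtures holds against arbitrary means and covariances.

\begin{corollary}[No faster than geometric] \label{cor:lower}
    Let \(f\) be as in \eqref{eq:target}, and suppose that \(\nu\) dominates a positive
    multiple of Lebesgue measure on some interval. There is a constant \(C\), depending
    only on \(f\), such that \(\|f - g\|_1 \ge e^{-CK}\) for all \(K \ge 1\) and all
    \(g \in \cG_K\).
\end{corollary}

\begin{proof}
    Take \(m = 0\) and \(S = I\), with \(f_0\) and \(\mu\) as in the proof of
    Theorem~\ref{thm:loss}. By that theorem we may assume that
    \(g(x) = \sum_{k=1}^K c_k e^{-\lambda_k |x|^2}\) with \(c_k \ge 0\) and
    \(\lambda_k > 0\). Put \(E(u) = f_0(\sqrt u) - \sum_k c_k e^{-\lambda_k u}\). Then
    \[
        \|f - g\|_1 = \frac{\omega_d}{2} \int_0^\infty |E(u)|\, u^{d/2 - 1} du
        \ge \frac{\omega_d}{2\sqrt{2K + 2}} \int_1^{2K+2} |E(u)|\, du .
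    \]
    Let \(P(z) = \prod_k (z - e^{-\lambda_k})^2 = \sum_{j=0}^{2K} p_j z^j\), so that
    \(|p_j| \le 4^K\) and
    \(\sum_j p_j E(u + j) = \int e^{-\lambda u} P(e^{-\lambda})\, d\mu(\lambda)\).
    Integrating over \(1 \le u \le 2\) gives
    \[
        4^K \int_1^{2K+2} |E| \ \ge\ \int e^{-2\lambda} P(e^{-\lambda})\, d\mu(\lambda)
        \ \ge\ c \int_Q P(z)\, dz,
    \]
    where \(c > 0\) and the interval \(Q\) depend only on \(f\). The polynomial \(P\) is
    the square of a monic polynomial of degree \(K\). By the extremal property of the
    Legendre polynomials, \(\int_Q P \ge |Q|^{2K+1} 16^{-K} / (2K + 1)\).
\end{proof}

\section{Conclusions}
\label{sec:conc}

For an elliptical normal-scale mixture, every best \(K\)-component Gaussian mixture in
a power divergence is concentric, provided the minimum is finite. In the Hellinger
distance no other target has this property for all \(K\). The cause is a pointwise
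comparison, which also gives the optimality of concentric sums in \(L^p\) and of
unshifted probit mixtures for the logistic function.

Three questions remain open. The first is whether local minimisers must also be
concentric, which would bear on the behaviour of the EM algorithm. The second is for
which mixing laws the minimiser in Theorem~\ref{thm:main} is unique. The third is
whether concentric sums stay optimal in \(L^2\) against sums with weights of both
signs, since Lemma~\ref{lem:crossing} uses positivity.

\appendix

\section{Variation diminution on the half-line}
\label{app:vd}

\begin{proof}[Proof of Lemma~\ref{lem:vd}]
    For increasing nonnegative points \(x_0, \ldots, x_r\) and \(y_0, \ldots, y_r\), the
    Cauchy--Binet formula gives
    \[
        \det[\cosh(x_i y_j / t)] = \sum_{0 \le n_0 < \dots < n_r}
        \frac{\det[x_i^{2 n_l}]\, \det[y_j^{2 n_l}]}{\prod_l (2 n_l)!\, t^{2 n_l}} .
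    \]
    Generalised Vandermonde determinants are nonnegative, and the term with \(n_l = l\)
    is positive. Hence \(\det[N_t(x_i, y_j)] > 0\).

    Since \(\sigma\) has type \(k\), the half-line splits into consecutive disjoint
    intervals \(I_0, \ldots, I_{2k}\), some possibly empty, with
    \((-1)^{j+1} \sigma \ge 0\) on \(I_j\). Suppose that \((-1)^i u(x_i) > 0\) at points
    \(x_0 < \dots < x_{2k}\). Put \(M_{ij} = \int_{I_j} N_t(x_i, y)\, d|\sigma|(y)\), so
    that \(u(x_i) = \sum_j (-1)^{j+1} M_{ij}\). Every minor formed from nonzero columns
    of \(M\) is an integral of positive determinants, and so is positive.

    If all \(2k + 1\) columns are nonzero, replace column \(0\) by the vector
    \((u(x_i))_i\). By linearity the determinant becomes \(-\det M < 0\), whereas
    expansion along that column shows it to be positive. If exactly \(n \le 2k\) columns
    are nonzero, take rows \(0, \ldots, n\) and place the vector \((u(x_i))_i\) before
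    those columns. The determinant is zero by linear dependence, whereas the same
    expansion shows it to be positive. Both cases are contradictory, which proves the
    first claim.

    Call two points of \(\{u > 0\}\) equivalent if \(u \ge 0\) between them. By the first
    claim there are at most \(k\) classes. Their convex hulls are intervals on which
    \(u \ge 0\) and off which \(u \le 0\). So \(u\) has type \(k\).
\end{proof}

\section{Compactness of positive exponential sums}
\label{app:compact}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
    All terms are nonnegative, so each obeys the same bound as the sum, and it suffices
    to treat a single term \(h_i = c_i e^{-\lambda_i x^2}\) with \(c_i > 0\). Pass to a
    subsequence with \(\lambda_i \to \lambda \in [-\infty, \infty]\). If \(\lambda\) is
    finite, the \(c_i\) are bounded and a further subsequence converges as required. We
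    show that otherwise \(Jh_i(x) \to 0\) at each \(x \in (0, b)\).

    If \(\lambda = -\infty\), choose \(y \in (x, b)\). For either choice of \(J\) we have
    \(Jh_i(x) / Jh_i(y) \to 0\), and \(Jh_i(y)\) is bounded. If \(\lambda = +\infty\) and
    \(J\) is the identity, the same argument applies with \(y \in (0, x)\). If
    \(\lambda = +\infty\) and \(J = A\), then \(\int_0^x h_i / \int_0^y h_i \to 1\) for
    every \(y \in (0, b)\). Hence \(\limsup_i Ah_i(x) \le y\,w(y)/x\), and we let
    \(y \downarrow 0\).
\end{proof}

\section{The optimal total mass}
\label{app:mass}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
    For \(\alpha \ne 0, 1\), put
    \(M = \int f^\alpha g^{1 - \alpha} = 1 - \alpha(1 - \alpha) D\). This is positive, and
    it is finite exactly when \(D\) is finite. For \(c > 0\),
    \[
        D_\alpha(f \dv cg) =
        \begin{cases}
            \dfrac{\alpha + (1 - \alpha) c - c^{1 - \alpha} M}{\alpha(1 - \alpha)},
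                & \alpha \ne 0, 1, \\[8pt]
            D - \log c - 1 + c, & \alpha = 1, \\[2pt]
            cD + c \log c - c + 1, & \alpha = 0 .
        \end{cases}
    \]
    Each expression is infinite when \(D\) is infinite. Otherwise it is strictly convex
    in \(c\), its limit as \(c \downarrow 0\) is \(D_\alpha(f \dv 0)\), and its critical
    point and minimum are
    \[
        (\kappa_\alpha, \Psi_\alpha) =
        \Bigl( M^{1/\alpha},\ \frac{1 - M^{1/\alpha}}{1 - \alpha} \Bigr), \qquad
        (\kappa_1, \Psi_1) = (1, D), \qquad
        (\kappa_0, \Psi_0) = (e^{-D},\ 1 - e^{-D}).
    \]
    The derivatives of \(\Psi\) with respect to \(D\) are \(M^{1/\alpha - 1}\), \(1\), and
    \(e^{-D}\), all of which are positive.
\end{proof}

\begin{thebibliography}{99}

\bibitem{andrews} D.~F. Andrews and C.~L. Mallows. Scale mixtures of normal
distributions. \emph{J. Roy. Statist. Soc. Ser. B}, 36:99--102, 1974.

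\bibitem{stefanski} L.~A. Stefanski. A normal scale mixture representation of the
logistic distribution. \emph{Statist. Probab. Lett.}, 11:69--70, 1991.

\bibitem{monahan} J.~F. Monahan and L.~A. Stefanski. Normal scale mixture
approximations to \(F^*(z)\) and computation of the logistic-normal integral. In
N.~Balakrishnan, editor, \emph{Handbook of the Logistic Distribution}, pages
529--540. Marcel Dekker, 1992.

\bibitem{li} R.~Li. Certified minimax normal-scale mixtures for the logistic-normal
integral. arXiv:2611.32270, 2026.

\bibitem{hehre} W.~J. Hehre, R.~F. Stewart, and J.~A. Pople. Self-consistent
molecular-orbital methods. I. Use of Gaussian expansions of Slater-type atomic
orbitals. \emph{J. Chem. Phys.}, 51:2657--2664, 1969.

\bibitem{hogg} D.~W. Hogg and D.~Lang. Replacing standard galaxy profiles with
mixtures of Gaussians. \emph{Publ. Astron. Soc. Pac.}, 125:719--730, 2013.

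\bibitem{white} H.~White. Maximum likelihood estimation of misspecified models.
\emph{Econometrica}, 50:1--25, 1982.

\bibitem{letac} G.~Letac and H.~Massam. Gaussian approximation of Gaussian scale
mixtures. \emph{Kybernetika}, 56:1063--1080, 2020.

\bibitem{margossian} C.~C. Margossian and L.~K. Saul. Variational inference in
location-scale families: Exact recovery of the mean and correlation matrix. In
\emph{Proceedings of AISTATS}, 2025.

\bibitem{braess} D.~Braess. \emph{Nonlinear Approximation Theory}. Springer, 1986.

\bibitem{kammler} D.~W. Kammler. Chebyshev approximation of completely monotonic
functions by sums of exponentials. \emph{SIAM J. Numer. Anal.}, 13:761--774, 1976.

\bibitem{darrow} D.~Darrow. Sharp Gaussian approximation on the line.
arXiv:2612.31705, 2026.

\bibitem{ma} Y.~Ma, Y.~Wu, and P.~Yang. On the best approximation by finite Gaussian
mixtures. arXiv:2404.08913, 2024.

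\bibitem{silverman} B.~W. Silverman. Using kernel density estimates to investigate
multimodality. \emph{J. Roy. Statist. Soc. Ser. B}, 43:97--99, 1981.

\bibitem{hummel} R.~A. Hummel and B.~C. Gidas. Zero crossings and the heat equation.
Technical report, Courant Institute, New York University, 1984.

\bibitem{carreira} M.~\'A. Carreira-Perpi\~n\'an and C.~K.~I. Williams. On the number
of modes of a Gaussian mixture. In \emph{Scale Space Methods in Computer Vision},
pages 625--640. Springer, 2003.

\bibitem{kalai} A.~T. Kalai, A.~Moitra, and G.~Valiant. Efficiently learning mixtures
of two Gaussians. In \emph{Proceedings of STOC}, pages 553--562, 2010.

\bibitem{karlin} S.~Karlin. \emph{Total Positivity, Volume I}. Stanford University
Press, 1968.

\bibitem{amendola} C.~Am\'endola, A.~Engstr\"om, and C.~Haase. Maximum number of modes
of Gaussian mixtures. \emph{Inf. Inference}, 9:587--600, 2020.

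\end{thebibliography}

\end{document}
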